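# Fair $k$-Center with Three Overlapping Groups Is Inapproximable

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair clustering asks that the share of each protected group in each cluster lie between given bounds. Protected groups usually overlap, and the known polynomial-time constant-factor algorithms for overlapping groups violate the bounds by an additive amount. For a constant number of groups, $k$-median has an $O(\log k)$-approximation with no violation, but the corresponding question for $k$-center has been open. We settle it. With three groups and any fixed common bounds $\beta<\alpha<1$, fair $k$-center is NP-hard to approximate within $n^{1-\eta}$ for every $\eta>0$, even in the plane. A simple $4k$-approximation is therefore essentially optimal. For $\beta=\alpha$ we rule out every constant factor, although disjoint groups admit a 5-approximation. If the shares may miss their bounds by $\varepsilon$, the best possible ratio is $\Theta(1/\varepsilon)$. The hardness extends to unequal bounds and to microaggregation under $t$-closeness. Finally, we give a constant-factor algorithm with no violation for data in which the groups are spatially well mixed.

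## 1 Introduction

Clusterings are used to draw service districts, segment customers and build features for later decisions. If a demographic group is concentrated in a few clusters, then anything done cluster by cluster can affect that group disproportionately. Chierichetti et al. [8] therefore required balanced clusters. Bercea et al. [6] and Bera et al. [5] generalized this to a lower and an upper bound on the share of each group.

A person usually has several protected attributes, such as sex, age and disability, so the groups overlap. Bera et al. [5] allow for this. Their algorithm has a constant approximation ratio, but it may miss each bound by $4\Delta+3$ points, where $\Delta$ is the largest number of groups containing one point. For a small cluster this guarantee says nothing.

Dai, Makarychev and Vakilian [10] describe the best approximation without violations as one of the main open questions in fair clustering, and they point out that the number of groups is a small constant in practice. For $k$-median they give an $O(\log k)$-approximation for any constant number of groups, overlapping or not. For $k$-center, several special cases with disjoint groups have constant-factor algorithms. It is natural to ask *how well fair $k$-center can be approximated, without violations, when a constant number of groups may overlap.*

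**Our Contributions:** We show that essentially nothing improves on taking the connected components of a threshold graph, which gives ratio $4k$. Three groups with the same fixed bounds $\beta<\alpha$ already make the problem NP-hard to approximate within $n^{1-\eta}$ in the Euclidean plane (Theorem 4.1). When $\beta=\alpha$, no constant ratio is possible (Theorem 4.2). With more groups, though still constantly many, the bounds need not be equal (Theorem 5.1). The same construction gives polynomial hardness for $t$-close microaggregation with nine sensitive values (Theorem 5.2). We then study two ways around the hardness. Relaxing each share by $\varepsilon$ allows ratio $O(1/\varepsilon)$, which is optimal (Theorem 6.2 and Corollary 4.3). If every point is near every combination of groups present in the data, a constant ratio needs no relaxation (Theorem 6.3). We do not resolve the case of two overlapping groups, or that of disjoint groups with general bounds. All proofs are in Appendix B.

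## 2 Related Work

**Fair clustering without violations.** For disjoint groups, Bercea et al. [6] give a 5-approximation for $k$-center when every cluster must have exactly the population shares. Ahmadian et al. [1] obtain a constant ratio when no group may exceed half of a cluster. Bandyapadhyay et al. [3] do so under pairwise balance constraints, and Vakilian [23] gives an $O(\log k)$-approximation for pairwise balanced $k$-median. Kar, Roy and Sahu [15] study Euclidean fair $k$-center with parameterized running time. The $k$-median algorithm of [10] covers overlapping groups (see their Remark 1.5). It uses tree embeddings, which do not control the maximum distance.

**Hardness of approximation.** Bandyapadhyay et al. [4] prove $n^{1-\eta}$-hardness for pairwise fair $k$-median with overlapping groups. There the number of groups grows with the input. Cheng et al. [7] prove a constant lower bound for fair $k$-means. We know of no earlier superconstant lower bound for fair $k$-center with a bounded number of groups. Our reductions use chains of points in the plane, as in Megiddo and Supowit [19]. The proof of Theorem 4.2 uses bounded integer combinations of labels, as in Dinur's work on lattice problems [11].

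**Other constraints on cluster distributions.** The $t$-closeness requirement [16] asks that a sensitive attribute have nearly the same distribution in each cluster as in the whole table. Soria-Comas et al. [22] give heuristics for achieving it by microaggregation, that is, by metric clustering. Liang and Yuan [17] prove NP-hardness for the different objective of counting suppressed entries.

## 3 Preliminaries and Symbols

The input is a set $\mathcal C$ of $n$ points in a metric space, an integer $k\le n$, and groups $G_1,\dots,G_g\subseteq\mathcal C$. Several points may share a location. A clustering partitions $\mathcal C$ into at most $k$ clusters and gives each a center in $\mathcal C$. Its *radius* is the largest distance from a point to its center.

**Fair $k$-Center [5, 6]:** A cluster $C$ is *fair* if
$$\beta_i|C|\le |C\cap G_i|\le \alpha_i|C|\qquad\text{for all } i .$$
It is *$\varepsilon$-fair* if this holds with $\beta_i-\varepsilon$ and $\alpha_i+\varepsilon$, which is the proportional violation of [12]. We write $\mathrm{OPT}$ for the least radius of a clustering into fair clusters. Unions of disjoint fair clusters are fair, so an instance is feasible exactly when $\mathcal C$ is fair. We consider only feasible instances. The number $g$ and the bounds are fixed rational constants, and hidden constants may depend on them.

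**Types and Histograms:** The *type* of a point is the set of groups containing it. There are $m=2^g$ types. The *histogram* of a cluster is the vector $x\in\mathbb Z^m_{\ge0}$ of its type counts, and $e_\tau$ is the unit vector of type $\tau$. For any $x\in\mathbb R^m$, let $|x|=\sum_\tau x_\tau$, let $x(G_i)=\sum_{\tau\ni i}x_\tau$, and let
$$\psi_i(x)=x(G_i)-\alpha_i|x| .$$
The fairness inequalities define a rational polyhedral cone $K\subseteq\mathbb R^m_{\ge0}$, on which every $\psi_i$ is nonpositive. Our main construction applies to any convex cone $K$ over any finite set of types, with "fair" meaning that the histogram lies in $K$.

## 4 Hardness for Three Groups

### 4.1 Wires and Tripods

A long row of fair clusters can carry a surplus from one end to the other, although no point moves far. With overlapping groups, the row may be able to carry some surpluses and not others.

**Example:** Let all upper bounds be $1/2$. Place sites at unit spacing on a line, each holding one point of type $\{3\}$ and one of type $\{1,2\}$. If each site passes its point of type $\{3\}$ to the right, the interior sites stay fair and the right end gains a member of $G_3$. However, each of these points lies in both $G_1$ and $G_2$ or in neither. Reassigning them, over any distance, cannot change $|C\cap G_1|-|C\cap G_2|$ for any cluster $C$.

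We call such a row a *wire*. We use three kinds of wire, which carry surpluses in the directions
$$c_1=(-1,-1),\qquad c_2=(1,0),\qquad c_3=(0,1).$$
Up to scaling, the only linear relation among these vectors is $c_1+c_2+c_3=0$. A place where the three kinds meet can therefore copy a value.

**Definition 1 (Tripod).** A *tripod* for $K$ consists of linear maps $\varphi:\mathbb R^m\to\mathbb R$ and $\pi:\mathbb R^m\to\mathbb R^2$, nonzero integer vectors $w_1,w_2,w_3\in K$ with supports $T_1,T_2,T_3$, and integer vectors $u_j$ supported in $T_j$. With $w=w_1+w_2+w_3$ and $u=u_1+u_2+u_3$, they must satisfy the following.

- **(T1)** $\varphi(w_j)=0$, $\pi(w_j)=0$ and $\pi(u_j)=c_j$ for each $j$, and $\varphi(u_1+u_2)=\varphi(u_3)=0$.
- **(T2)** Every $x\in K$ has $\varphi(x)\le0$. If $\varphi(x)=0$, then $\pi_1(x)=0$ and $\pi_2(x)\le0$.
- **(T3)** For $\tau\in T_j$, the vector $\pi(e_\tau)$ is a multiple of $c_j$. For $j=2$ it is an integer multiple.
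- **(T4)** $w-\delta u\in K$ for some $\delta>0$.

The tripod *has room* if also $w-\delta u_3\in K$.

**Lemma 1.** *Let three groups have common bounds $0\le\beta\le\alpha$, with $0<\alpha<1$. Then $K$ has a tripod, which has room if $\beta<\alpha$. If $\alpha<1/2$, the tripod does not use the type $\{1,2,3\}$.*

### 4.2 The BUILD Subroutine

A *system* is a simple bipartite graph $H$ whose nodes are *junctions* and *hubs*. Each hub $h$ has degree at most 3, a *kind* in $\{1,2,3\}$, and an integer *target* $0\le b_h\le\deg h$. Each junction is adjacent to exactly one hub of each kind. Writing $B_j$ for the sum of the targets of kind $j$, we require $B_1=B_2\le B_3$.

For integers $\mu_v$ on the junctions, let $\mu(h)$ be their sum over the neighbors of $h$. We call $\mu$ a *solution* if
$$\mu(h)=b_h\ \text{ for hubs of kinds 1 and 2},\qquad \mu(h)\le b_h\ \text{ for hubs of kind 3}.$$
The sum of $\mu(h)$ over the hubs of any one kind is $\sum_v\mu_v$. So if $B_3=B_1$, a solution meets every target with equality.

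> **Algorithm 1: BUILD**
>
> **Input:** A system $H$, a tripod, an odd integer $L\ge3$ and a positive integer $\Lambda$.
>
> 1. Lay out $H$ in one of two ways. For the *planar layout*, draw $H$ in the grid (Fact A.1), scale by $L$, and use Euclidean distance. For the *graph layout*, give each edge length $L$ and use path distance, truncated at $L$.
> 2. The image of an edge is a wire, and it has the kind of its hub. Put *sites* at the nodes and at unit spacing along the wires.
> 3. Place points with histogram $\Lambda w_j$ at each interior site of a wire of kind $j$.
> 4. Place $\Lambda w$ at each junction, and $\Lambda w-b_hu_j$ at each hub $h$ of kind $j$.
> 5. Let $k$ be the number of sites.

**Lemma 2.** *For each tripod there are constants $\Lambda$ and $c_0$ such that the following holds for all $H$ and $L$, provided that $B_3=B_1$ or the tripod has room.*

1. *The instance is feasible, and every site holds at most $c_0$ points.*
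2. *If $H$ has a solution with values in $\{0,1\}$, then $\mathrm{OPT}\le1$.*
3. *If the points can be partitioned into any number of fair clusters of diameter at most $D<L/2$, then $H$ has a solution with $|\mu_v|\le c_0(D+1)$ for all $v$.*

Both reductions below represent an integer unknown $z$ by a *ring*. This is a cyclic sequence of an even number of junctions, in which consecutive junctions share a hub of degree 2 and target 1. These hubs alternate between kinds 1 and 2. The ring's constraints say exactly that its junctions alternately carry $z$ and $1-z$, for some integer $z$. We divide each ring into consecutive *pairs*, each with one junction of either value.

### 4.3 Hardness When the Bounds Differ

If $\beta<\alpha$, the hubs of kind 3 can express inequalities. These force $z\in\{0,1\}$ and encode clauses, however large $L$ is.

**Theorem 4.1.** *Fix rationals $0\le\beta<\alpha<1$ and any $\eta>0$. Fair $k$-center with three groups, each with bounds $[\beta,\alpha]$, is NP-hard to approximate within $n^{1-\eta}$, even in the Euclidean plane. If $\alpha<1/2$, this holds when each point lies in at most two groups.*

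**Remark:** By part 3 of Lemma 2, the hardness remains if the algorithm may use any number of centers, placed anywhere in the plane. It also remains if the bounds are set around the population shares. Indeed, for any fixed rational $r\in(\beta,\alpha)$, we can add one center and one distant fair site with $O(n)$ points so that all three population shares equal $r$.

### 4.4 Hardness When the Bounds Coincide

If $\beta=\alpha$, only equations are available. We then use the fact that a clustering of small radius gives a solution with small entries.

**Theorem 4.2.** *Fix rationals $0\le\beta\le\alpha$ with $0<\alpha<1$, and any constant $A\ge1$. For three groups with bounds $[\beta,\alpha]$, it is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}>A$.*

**Corollary 4.3.** *For such bounds there is $c>0$ with the following property. For every fixed $\varepsilon\in(0,c]$, it is NP-hard to find an $\varepsilon$-fair clustering of radius at most $(c/\varepsilon)\,\mathrm{OPT}$.*

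## 5 Hardness for Other Constraints

The wires of Lemma 1 depend on the three upper bounds being equal. With more groups we can instead use wires that preserve a parity, and these exist whatever the bounds are.

**Theorem 5.1.** *Let $0<\gamma\le1/2$ and $g\ge2/\gamma+4$. Fix any rational bounds with $\beta_i\le\alpha_i$ and $\alpha_i\in[\gamma,1-\gamma]$ for all $i$, and with $\beta_1<\alpha_1$. For every $\eta>0$, fair $k$-center with these bounds is NP-hard to approximate within $n^{1-\eta}$.*

Tripods also arise from a single numerical attribute. Suppose each point has a sensitive value in $\{0,\dots,8\}$. Let $F_i$ and $Q_i$ be the fractions of points with value at most $i$ in a cluster and in $\mathcal C$, respectively. The cluster is *$t$-close* under the ordered distance [16] if
$$\frac18\sum_{i=0}^7|F_i-Q_i|\le t .$$

**Theorem 5.2.** *For every $\eta>0$, the least radius of a clustering into at most $k$ clusters that are $\frac14$-close is NP-hard to approximate within $\max\{k^{1-\eta},n^{1/2-\eta}\}$, even in the Euclidean plane.*

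**Remark:** Microaggregation usually minimizes the sum of squared distances, with no limit on the number of clusters. In our instances this sum is either $O(k)$ or at least $L^2/16$, and $L$ can be taken at least $k^{1-\eta'}$ for any $\eta'>0$. So the $n^{1/2-\eta}$ lower bound holds for that objective too.

## 6 Algorithms

The following elementary bound shows that the exponent in Theorems 4.1 and 5.1 cannot be raised.

**Proposition 6.1.** *Fair $k$-center has a polynomial-time $4k$-approximation.*

Our other algorithms start from the assignment LP of [5, 6]. We solve it for centers that are far enough apart that each receives many points. Let $\mathcal G_R$ be the graph joining points at distance at most $2R$, and measure *hops* in this graph.

> **Algorithm 2: COARSEN**
>
> **Input:** A radius $R$ and an integer $\ell\ge1$.
>
> 1. Choose a maximal set $S$ of points that are pairwise more than $2\ell+2$ hops apart. Fail if $|S|>k$.
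> 2. Find a fractional assignment of $\mathcal C$ to $S$ with the properties below, or fail if there is none.
>    - Each point is assigned only to centers within $2\ell+3$ hops.
>    - Each point within $\ell$ hops of a center is assigned wholly to that center.
>    - The fractional histogram of each center lies in $K$.

**Lemma 3.** *COARSEN succeeds whenever $R\ge\mathrm{OPT}$.*

**Theorem 6.2.** *For every $\varepsilon\in(0,1)$, an $\varepsilon$-fair clustering of radius $O(1/\varepsilon)\cdot\mathrm{OPT}$ can be found in polynomial time.*

This matches Corollary 4.3. Our last result shows that the hardness depends on some types being absent from large regions. The *mixing radius* $\xi$ is the least number such that every point is within distance $\xi$ of a point of every type present in $\mathcal C$.

**Theorem 6.3.** *A fair clustering of radius $O(\mathrm{OPT}+\xi)$ can be found in polynomial time.*

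## A Useful Facts and Lemmas

**Fact A.1 [18, 24].** Satisfiability is NP-hard for formulas with at most three literals per clause and a planar variable-clause incidence graph. A planar graph with $N$ nodes and maximum degree 4 can be drawn in polynomial time in a grid of area $O(N^2)$, with its edges as internally disjoint grid paths.

**Fact A.2 [2, 20].** A Label Cover instance is a bipartite graph with a map $p_{aa'}:\Sigma\to\Sigma$ on each edge $(a,a')$. A labeling satisfies the edge if $p_{aa'}$ sends the label of $a$ to the label of $a'$. For every $\theta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\theta$ fraction of the edges.

**Fact A.3 [14].** The convex hull of the vectors of one parity in $\{0,1\}^q$ consists of the points of $[0,1]^q$ at $\ell_1$-distance at least 1 from every vector of the other parity.

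**Fact A.4 [21].** The vertices of a connected graph can be ordered, in polynomial time, so that consecutive vertices are at most 3 edges apart.

**Fact A.5.** A fractional assignment of points to centers can be rounded, within its support, so that the count of each type at each center becomes its floor or its ceiling. This is flow integrality applied to each type, as in [6].

We also need two properties of the layouts. A *segment* is a scaled grid edge of the drawing in the planar layout, or an edge in the graph layout. In both cases it has length $L$. On each wire choose one segment and call its midpoint the *gate*. Since $L$ is odd, no site lies at a gate. Cutting at the gates leaves one connected *region* for each node of $H$.

**Lemma 4.** *Let $D<L/2$. Two sites at distance at most $D$ that lie in different regions are interior sites of the wire joining those regions, and both are within $D$ of its gate. A set of diameter at most $D$ meets at most $7(D+1)$ sites.*

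*Proof.* Disjoint segments are at distance at least $L$. So the two sites either lie on one segment, or lie on two segments with a common end and are both within $D$ of that end. In the second case no gate separates them, and they lie in the same region. In the first case the gate lies between them, which gives the first claim. For the second claim, a segment meets at most six others, and the set contains at most $D+1$ sites from each segment. ∎

## B Omitted Proofs

### B.1 Proof of Lemma 1

Put
$$\varphi=\psi_1+\psi_2,\qquad \pi(x)=\big(x(G_2)-x(G_1),\ x(G_3)-x(G_1)\big).$$
If $x\in K$ and $\varphi(x)=0$, then $\psi_1(x)=\psi_2(x)=0$, so $\pi(x)=(0,\psi_3(x))$. This proves (T2).

Write $\bar\jmath=\{1,2,3\}\setminus\{j\}$. We take $w_j$ to be an integer vector proportional to the following distribution.

- If $\alpha<1/2$, give the types $\emptyset,\{j\},\bar\jmath$ the weights $1-2\alpha,\ \alpha,\ \alpha$.
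- Otherwise, give $\emptyset,\{j\},\bar\jmath,\{1,2,3\}$ the weights $(1-\alpha)^2,\ \alpha(1-\alpha),\ \alpha(1-\alpha),\ \alpha^2$.

Every group has share $\alpha$ in $w_j$. So $w_j\in K$, $\varphi(w_j)=0$ and $\pi(w_j)=0$. Every type in $T_j$ contains both elements of $\bar\jmath$ or neither, which gives (T3).

Let
$$u_1=e_\emptyset-e_{\{2,3\}},\qquad u_2=e_{\{2\}}-e_\emptyset,\qquad u_3=e_{\{3\}}-e_\emptyset .$$
Then $\pi(u_j)=c_j$, and $\varphi$ takes the values $-1,1,0$ on these vectors. This completes (T1).

The vector $u$ has size zero and all group counts zero, and its support lies in that of $w$. So (T4) holds for small $\delta$. Finally, subtracting $\delta u_3$ from $w$ lowers the share of $G_3$ slightly and leaves the other shares unchanged. The tripod therefore has room when $\beta<\alpha$. ∎

### B.2 Proof of Lemma 2

Choose an integer $\Lambda>\max\{3/\delta,\ 6\max_j\|u_j\|_\infty\}$. All site histograms are then nonnegative and of bounded size. By convexity, $w-su\in K$ for $0\le s\le\delta$. If the tripod has room, the same holds for $w-su_3$.

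**Part 1.** Let $H$ have $N$ nodes, so that $B_3\le N$. Since $B_1=B_2$, the histogram of $\mathcal C$ is a nonnegative combination of the $w_j$ plus
$$\Big(\tfrac{\Lambda N}2w-B_1u\Big)+\Big(\tfrac{\Lambda N}2w-(B_3-B_1)u_3\Big).$$
Both brackets lie in $K$, so the instance is feasible. By (T1), $\varphi$ vanishes on the histogram of $\mathcal C$.

**Part 2.** Start with one cluster for each site, centered there. We *send* an integer vector $y$, supported in $T_j$, along a wire of kind $j$ as follows.

- If $y_\tau>0$, every site except the last gives $y_\tau$ of its own points of type $\tau$ to the next cluster.
- If $y_\tau<0$, every site except the first gives $-y_\tau$ such points to the previous cluster.

The first cluster loses $y$, the last gains $y$, and the interior histograms do not change.

For each junction $v$ and each $j$, send $\mu_vu_j$ from $v$ to its hub of kind $j$. By the choice of $\Lambda$, every site has enough points. Each point ends within distance 1 of its center. A junction now has histogram $\Lambda w-\mu_vu\in K$. A hub of kind $j$ has histogram
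$$\Lambda w-(b_h-\mu(h))u_j .$$
This equals $\Lambda w$ unless $j=3$ and $B_3>B_1$. In that case the tripod has room and $0\le b_h-\mu(h)\le3$, so the histogram again lies in $K$.

**Part 3.** The functional $\varphi$ is nonpositive on every cluster and sums to zero. So it vanishes on every cluster. By (T2), every cluster has $\pi_1=0$ and $\pi_2\le0$.

Pick a point in each cluster. The node whose region contains that point *owns* the cluster and all its points. Let $y_a$ be the histogram of the points owned by node $a$. Then
$$\pi_1(y_a)=0,\qquad \pi_2(y_a)\le0. \tag{1}$$

Consider the wire from a junction $v$ to its hub $h$ of kind $j$. Let $f_{v,j}$ be the histogram of the points in the region of $v$ owned by $h$, minus the histogram of the points in the region of $h$ owned by $v$. By Lemma 4, $f_{v,j}$ is supported in $T_j$, and these vectors account for all points owned outside their own region. By (T3),
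$$\pi(f_{v,j})=\mu_{v,j}\,c_j$$
for some numbers $\mu_{v,j}$, and $\mu_{v,2}$ is an integer.

By (T1), the points located in the region of a junction have $\pi=0$. Those located in the region of a hub $h$ of kind $j$ have $\pi=-b_hc_j$. Therefore
$$\pi(y_v)=-\sum_j\mu_{v,j}c_j=(\mu_{v,1}-\mu_{v,2},\ \mu_{v,1}-\mu_{v,3}), \tag{2}$$
$$\pi(y_h)=\Big(\sum_{v\sim h}\mu_{v,j}-b_h\Big)c_j. \tag{3}$$

Put $\mu_v=\mu_{v,2}$. By (1) and (2), $\mu_{v,1}=\mu_v\le\mu_{v,3}$. The vectors $c_1$ and $c_2$ have nonzero first coordinate, so (1) and (3) give $\mu(h)=b_h$ for kinds 1 and 2. For kind 3 they give
$$\mu(h)\le\sum_{v\sim h}\mu_{v,3}\le b_h .$$
Thus $\mu$ is a solution. Finally, $f_{v,2}$ involves only the at most $2D+1$ sites within $D$ of one gate. Hence $|\mu_v|\le c_0(D+1)$ for a constant $c_0$ depending only on the tripod. ∎

### B.3 Proof of Theorem 4.1

Take a planar formula as in Fact A.1. Represent a variable with $r$ occurrences by a ring with $r+1$ pairs. Give each occurrence its own pair, following the cyclic order of the planar embedding.

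For a clause with $q$ literals, add a hub of kind 3 with target $q-1$. For each literal of the clause, join this hub to the junction of the corresponding pair that carries the negation of the literal. Give every remaining junction its own hub of kind 3, with degree 1 and target 1.

The system $H$ is planar and has maximum degree 3. Both $B_1$ and $B_2$ equal half the number of junctions. At least half of the junctions have their own hub of kind 3, so $B_3\ge B_1$.

In any solution, the spare pair of each ring gives $z\le1$ and $1-z\le1$, so $z\in\{0,1\}$. A clause hub then says that some literal of the clause is true. Hence $H$ has a solution if and only if the formula is satisfiable, and every solution has values in $\{0,1\}$.

Run BUILD with the planar layout and the tripod of Lemma 1. If the formula is satisfiable, then $\mathrm{OPT}\le1$ by Lemma 2. Otherwise every fair partition has a cluster of diameter at least $L/2$, so $\mathrm{OPT}\ge L/4$.

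If $H$ has $N$ nodes, then $n=O(N^2L)$. An odd $L=N^{O(1/\eta)}$ therefore makes $L/4>n^{1-\eta}$, and the reduction runs in polynomial time. ∎

### B.4 Proof of Theorem 4.2

We first show how to encode equations. Call $z$ and $1-z$ the *literals* of an integer unknown $z$. Consider equations, each stating that a sum of $q\le3$ literals equals 1. Give each unknown a ring with one pair for each occurrence. For each equation, add two hubs of kind 3. The first has target 1 and is joined to the junctions carrying the literals. The second has target $q-1$ and is joined to the other junctions of the same pairs.

Then $B_1=B_2=B_3$, so every solution meets all targets with equality. The solutions of the system therefore correspond exactly to the integer solutions of the equations.

Let $M=c_0(2A+1)$, and take a Label Cover instance with $\theta=1/M^2$. For each vertex $a$ and each $X\subseteq\Sigma$, introduce an unknown $z_{a,X}$. Impose
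$$z_{a,\Sigma}=1,$$
$$z_{a,X}+z_{a,Y}+(1-z_{a,X\cup Y})=1\quad\text{for disjoint }X,Y,$$
$$z_{a,\,p_{aa'}^{-1}(X)}+(1-z_{a',X})=1\quad\text{for each edge }(a,a')\text{ and each }X.$$
Run BUILD with the graph layout and an odd $L>4A$.

A satisfying labeling gives a solution in $\{0,1\}$: let $z_{a,X}$ indicate whether the label of $a$ lies in $X$. So in this case $\mathrm{OPT}\le1$.

Conversely, suppose $\mathrm{OPT}\le A$. Lemma 2 with $D=2A$ gives an integer solution with all $|z_{a,X}|\le M$. For each $a$, the function $X\mapsto z_{a,X}$ is additive and has total 1. So the set
$$P_a=\{\lambda\in\Sigma: z_{a,\{\lambda\}}>0\}$$
is nonempty, and $|P_a|\le z_{a,P_a}\le M$.

For an edge $(a,a')$ and a label $\lambda'\in P_{a'}$, we have $z_{a,\,p_{aa'}^{-1}(\lambda')}>0$. So some label in $P_a$ maps to $\lambda'$. Choosing each label uniformly and independently from $P_a$ satisfies each edge with probability at least $1/M^2$. Hence some labeling satisfies at least a $\theta$ fraction of the edges. Fact A.2 completes the proof. ∎

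### B.5 Proof of Corollary 4.3

Let $Q$ be a common denominator of $\alpha$ and $\beta$. Any violation of a bound is a multiple of $1/Q$. So an $\varepsilon$-fair cluster with fewer than $1/(\varepsilon Q)$ points is fair.

Put $c=1/(22c_0Q)$, and use the instances of Theorem 4.2 with $A=c/\varepsilon\ge1$. Note that $c_0$ does not depend on $A$. By Lemmas 2 and 4, a cluster of radius at most $A$ has at most
$$7c_0(2A+1)\le21c_0A<\frac1{\varepsilon Q}$$
points. So an $\varepsilon$-fair clustering of radius at most $A$ is fair. An algorithm as in the statement would return such a clustering when $\mathrm{OPT}\le1$, and none exists when $\mathrm{OPT}>A$. ∎

### B.6 Proof of Theorem 5.1

View types as vectors in $\{0,1\}^g$. Fairness of $x$ depends only on its *counts*
$$s(x)=\big(|x|,x(G_1),\dots,x(G_g)\big)\in\mathbb Z^{g+1},$$
whose coordinates we number $0,\dots,g$. We regard each $\psi_i$ as a function of the counts.

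The lattice
$$\mathcal L=\{z\in\mathbb Z^{g+1}:\psi_2(z)=\dots=\psi_g(z)=0\}$$
has rank 2, and $\psi_1$ is nonzero on it. Choose a basis $\rho,\sigma$ of $\mathcal L$ with $\psi_1(\rho)=0$ and $\psi_1(\sigma)<0$. Since $\mathcal L$ is the intersection of $\mathbb Z^{g+1}$ with a subspace, this basis extends to a basis of $\mathbb Z^{g+1}$. In particular, $\rho$ and $\sigma$ are linearly independent modulo 2.

Let $q=\lfloor1/\gamma\rfloor+1$. Then $q\ge3$ and $g\ge2q+2$.

**Claim 1.** *There is a homomorphism $\pi:\mathbb Z^{g+1}\to\mathbb F_2^2$ that is onto and has $\pi(\rho)=0$ and $\pi(\sigma)=(0,1)$. Moreover, each of $\chi_1=\pi_1+\pi_2$, $\chi_2=\pi_2$ and $\chi_3=\pi_1$ depends on at least $q$ of the coordinates $1,\dots,g$.*

*Proof.* Pick two coordinates on which $\rho$ and $\sigma$ form an invertible matrix modulo 2. Among the other coordinates in $1,\dots,g$, send $q$ unit vectors to $(1,0)$ and another $q$ to $(0,1)$. Send the rest to zero, except for the two picked coordinates. Then solve for the images of those two so that $\pi(\rho)$ and $\pi(\sigma)$ are as required. ∎

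With $c_j$ read modulo 2, we have $\chi_j(z)=0$ exactly when $\pi(z)\in\{0,c_j\}$. Let
$$T_j=\{\tau:\chi_j(1,\tau)=0\}.$$

**Claim 2.** *There is a nonnegative integer vector $w_j$ with support $T_j$ and $s(w_j)\in\mathbb Z\rho$. Every $z\in\ker\chi_j$ equals $s(y)$ for an integer vector $y$ supported in $T_j$.*

*Proof.* The set $T_j$ is defined by a parity condition on a set $I$ of at least $q$ coordinates. On these coordinates, the point $(\alpha_1,\dots,\alpha_g)$ is at $\ell_1$-distance at least $\gamma q>1$ from every vector with entries in $\{0,1\}$. By Fact A.3, it lies in the interior of $\operatorname{conv}T_j$. So it is a rational convex combination of all of $T_j$ with positive coefficients. Clearing denominators gives $w_j$. Every $\psi_i$ vanishes on $w_j$, so $s(w_j)\in\mathbb Z\rho$.

For the second statement, consider the differences of the vectors $(1,\tau)$ with $\tau\in T_j$. They include the unit vector $e_i$ for each $i\in\{1,\dots,g\}\setminus I$. They also include $e_i\pm e_{i'}$ for distinct $i,i'\in I$, because a third coordinate in $I$ can fix the parity. These differences generate all vectors of $\ker\chi_j$ whose coordinate 0 is zero. Adding a single vector $(1,\tau)$ generates the whole kernel. ∎

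Choose $z^*$ with $\pi(z^*)=c_2$. By Claim 2, there are integer vectors $u_j$ and $u'_j$, supported in $T_j$, with
$$s(u_1)=-z^*-\sigma,\qquad s(u_2)=z^*,\qquad s(u_3)=\sigma,\qquad s(u'_j)=2\sigma .$$
As before, let $w=w_1+w_2+w_3$.

We reduce from Max-Cut [13]: given a connected graph and an integer $U$, is there a bipartition with at most $U$ uncut edges? Let $H$ be the system of Section B.4 for the equations $z_a+z_{a'}=1$, one for each edge. It is connected, all its targets are 1, and each edge of the graph has two hubs of kind 3.

Run BUILD with the graph layout, the vectors $w_j$ and $u_j$, and $\Lambda=c'(U+1)$ for a large integer constant $c'$. Then add $Uu'_1$ to the histogram of one junction, called the *root*. The counts of $\mathcal C$ lie in $\mathbb Z\rho+2U\sigma$.

If $c'$ is large enough, a set with counts in $\mathbb Z\rho+t\sigma$, where $0\le t\le2U$, is fair provided that it has at least $\Lambda$ points. Indeed, groups $2,\dots,g$ are exactly at their upper bounds, and group 1 is below its upper bound by $O(U)$ points. In particular, the instance is feasible.

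*Completeness.* Take a bipartition with at most $U$ uncut edges, and use it to set the rings to values in $\{0,1\}$. Send $\mu_vu_j$ along the wires as in Section B.2. Every node other than the root now has counts $\Lambda s(w)$, except for the two hubs of each uncut edge. These have counts $\Lambda s(w)+\sigma$ and $\Lambda s(w)-\sigma$.

For each hub with counts $\Lambda s(w)-\sigma$, choose a path to it from the root. Send $u'_j$ along each wire of kind $j$ on that path. This moves $2\sigma$ from the root to the hub and leaves the counts of the intermediate nodes unchanged.

Each site gives away $O(U+1)$ points of each type, which it has if $c'$ is large. Every node ends with counts $\Lambda s(w)+t\sigma$ for some $0\le t\le2U$, and so with at least $\Lambda$ points. Hence $\mathrm{OPT}\le1$.

*Soundness.* Take a fair partition with all diameters below $L/2$. For $i\ge2$, the functional $\psi_i$ vanishes on $\mathcal C$, and hence on every cluster. So each cluster has counts in $\mathbb Z\rho+t\sigma$ for an integer $t$. We have $t\ge0$ because $\psi_1\le0$, and these integers sum to $2U$.

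Define ownership as in Section B.2. Let $t_a$ be the sum of $t$ over the clusters owned by node $a$, so that $\pi(s(y_a))=(0,t_a\bmod2)$. The derivation of (2) and (3) applies over $\mathbb F_2$, with $\pi\circ s$ in place of $\pi$. It gives values $\mu_v=\mu_{v,1}=\mu_{v,2}\in\mathbb F_2$ that satisfy all ring constraints modulo 2. These values define a bipartition. The same equations give $\mu_{v,3}=\mu_v+t_v$ and, for each hub $h$ of kind 3,
$$\mu(h)+1\equiv t_h+\sum_{v\sim h}t_v\pmod 2 .$$

For both hubs of an uncut edge, the left side is odd. So the integer on the right is at least 1. Each junction has only one hub of kind 3, so these integers sum to at most $2U$. Hence at most $U$ edges are uncut.

The optimum is therefore either at most 1 or at least $L/4$. Since $n/L$ is polynomial in the size of the graph, we can choose $L$ as in Section B.3. ∎

### B.7 Proof of Theorem 5.2

We first work with the reference distribution that puts mass $1/2$ on each of 0 and 8. Consider histograms $x$ on the values $\{1,2,3,5,6,7\}$, and put $W(x)=\sum_{i=0}^7|F_i-\frac12|$. Since the $F_i$ are nondecreasing,
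$$W(x)=4-\sum_{i=0}^7\min\{F_i,1-F_i\}=4-\min_{z\in\{0,\dots,8\}}\frac1{|x|}\sum_vx_v|v-z| . \tag{4}$$
So the condition $W(x)\le2$ defines the cone $K$ given by
$$\omega_z(x):=\sum_vx_v\,(2-|v-z|)\le0\qquad(z=0,\dots,8).$$

**Claim 3.** *This cone has a tripod with room.*

*Proof.* The two functionals that we use take the following values.

| $v$ | 1 | 2 | 3 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\omega_3(e_v)$ | 0 | 1 | 2 | 0 | −1 | −2 |
| $\omega_5(e_v)$ | −2 | −1 | 0 | 2 | 1 | 0 |

Let $\varphi=\omega_3$ and $\pi=\frac12(-\omega_3,\omega_5)$. Let
$$w_1=e_2+e_6,\quad w_2=e_3+e_7,\quad w_3=e_1+e_5,\qquad u_1=2e_2,\quad u_2=e_7,\quad u_3=e_5 .$$
Each $w_j$ lies in $K$ by the triangle inequality, and (T1)–(T3) follow from the table.

At $w$, the only tight constraints are $\omega_3$, $\omega_5$ and $\omega_4=\frac12(\omega_3+\omega_5)$. The pair $(\omega_3,\omega_5)$ equals $(0,0)$ on $u$ and $(0,2)$ on $u_3$. So (T4) holds and the tripod has room. ∎

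Build the planar instance of Section B.3 with this tripod, and let $n_0$ be its number of points. Add one center and one site at distance more than $L$ from all other sites. Fill this site so that the whole table contains:

- $16n_0^2$ points with each of the values 0 and 8;
- $5n_0$ points with each of the values 1 and 7;
- $n_0$ points with each of the values $2,\dots,6$.

Then $n=32n_0^2+15n_0$. The distribution at the new site is within total variation distance $n_0/n$ of the table's distribution, so the new site is $\frac14$-close. For $i=0,\dots,7$, the differences $Q_i-\frac12$ equal $n_0/n$ times
$$-7.5,\ -2.5,\ -1.5,\ -0.5,\ 0.5,\ 1.5,\ 2.5,\ 7.5 .$$

A cluster of original points, with histogram $x$, has $F_0=0$ and $F_7=1$. When $\frac12$ is replaced by $Q_i$, the two end terms of $W(x)$ fall by $15n_0/n$ in total. The other terms change by at most $9n_0/n$ in total. Hence
$$W(x)-\frac{24n_0}{n}\le\sum_{i=0}^7|F_i-Q_i|\le W(x).$$
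By (4), $|x|\,W(x)$ is an integer. Also $24n_0|x|/n<1$. So such a cluster is $\frac14$-close if and only if $x\in K$.

A cluster of diameter below $L/2$ cannot mix original and new points. Thus the optimal radius is at most 1 if the formula is satisfiable, and at least $L/4$ otherwise. Here $k=O(N^2L)$ and $n=O(N^4L^2)$, so a suitable $L=N^{O(1/\eta)}$ completes the proof. ∎

### B.8 Proof of Proposition 6.1

Every optimal cluster is a clique of $\mathcal G_{\mathrm{OPT}}$. So this graph has at most $k$ components, and each is fair. A shortest path contains at most two points of any optimal cluster. Each component therefore has diameter at most $(2k-1)\cdot2\,\mathrm{OPT}$.

Let $R$ be the least interpoint distance, possibly zero, for which $\mathcal G_R$ has at most $k$ components and all are fair. Output these components, each with any of its points as center. Since $R\le\mathrm{OPT}$, each lies inside a component of $\mathcal G_{\mathrm{OPT}}$. ∎

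### B.9 Proof of Lemma 3

Optimal clusters are cliques of $\mathcal G_R$. So each contains at most one point of $S$, and $|S|\le k$.

Assign each optimal cluster, as a whole, to a center that is the fewest hops away from it. By maximality of $S$, every point is within $2\ell+3$ hops of its center. Each center receives a union of fair clusters.

Suppose an optimal cluster has a point within $\ell$ hops of a center. Then all its points are at least $\ell+2$ hops from every other center. So the cluster is assigned to that center, as required. ∎

### B.10 Proof of Theorem 6.2

Put $\ell=\lceil m/\varepsilon\rceil$. Run COARSEN with the least interpoint distance $R$, possibly zero, for which it succeeds. By Lemma 3, $R\le\mathrm{OPT}$. Round the assignment using Fact A.5. The radius is at most $(4\ell+6)\,\mathrm{OPT}$.

A component of $\mathcal G_R$ with one center becomes a single cluster, which is fair. In any other component, each center has at least $\ell$ points within $\ell$ hops. So its fractional histogram $y\in K$ has $|y|\ge\ell$. Its rounded histogram $x$ satisfies $\|x-y\|_1<m$. Thus $x\ne0$ and
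$$\frac12\Big\|\frac{x}{|x|}-\frac{y}{|y|}\Big\|_1\le\frac{\|x-y\|_1}{|y|}<\varepsilon .$$
The share of every group therefore changes by less than $\varepsilon$. ∎

### B.11 Proof of Theorem 6.3

Let $r_1,\dots,r_q$ be integer vectors that generate the fixed cone $K$, and let $E=\sum_a|r_a|$. Put $\ell=3E$. Run COARSEN with the least interpoint distance $R\ge\xi$ for which it succeeds. Then $R\le\max\{\mathrm{OPT},\xi\}$. Components with one center are already fair clusters, so consider a component with $J\ge2$ centers.

Each center is the start of a shortest path $p_0,\dots,p_\ell$ in $\mathcal G_R$. The closed neighborhoods of $p_0,p_3,\dots,p_{\ell-3}$ are disjoint, and each contains every type present in $\mathcal C$. So at least $E$ points of each such type lie within $\ell$ hops of the center, and they are assigned wholly to it.

Joining centers that are at most $4\ell+5$ hops apart gives a connected graph. By Fact A.4, we can order the centers so that consecutive ones are at most $12\ell+15$ hops apart. We now pass fractional remainders along this order, as is done for capacitated $k$-center [9].

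Write the fractional histogram of the $i$-th center as $y_i=\sum_a\lambda_{ia}r_a$, with $\lambda_{ia}\ge0$. Put $P_{ia}=\sum_{i'\le i}\lambda_{i'a}$, and for $0\le i<J$ put
$$f_i=\sum_a\big(P_{ia}-\lfloor P_{ia}\rfloor\big)r_a .$$
The vector $f_i$ lies in $K$, uses only types present in $\mathcal C$, and has entries at most $E$. For $1\le i<J$, move the fractional amount $f_i$ from center $i$ to center $i+1$, taking it from the points within $\ell$ hops of center $i$.

For $i<J$, the new histogram is
$$y_i+f_{i-1}-f_i=\sum_a\big(\lfloor P_{ia}\rfloor-\lfloor P_{i-1,a}\rfloor\big)r_a ,$$
which is an integer vector in $K$. The last histogram is $y_J+f_{J-1}\in K$. It is also integral, because the other histograms and the total are integral.

Fact A.5 now gives an integral assignment with exactly these histograms, so all clusters are fair. Every point is at most $13\ell+15$ hops from its center. The radius is therefore $O(\ell R)=O(\mathrm{OPT}+\xi)$. ∎
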